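# When Does the Optimal Bandit Policy Stop Exploring? A $\log^3 T$ Law and a Low-Complexity Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent bandit algorithms commit to one arm early while keeping the optimal leading term of the regret. We ask when exploration ends for a learner that gives up no expected reward at all: the exact Bayes-optimal policy for horizon $T$. We treat Gaussian and Bernoulli bandits with any number of arms and conjugate priors. The time of the last suboptimal pull, divided by $\log^3T$, converges in distribution on every Gaussian instance with a unique best arm and on almost every Bernoulli instance. The limit is explicit and does not depend on the prior. We also determine, with probability tending to one, the exact integer number of pulls of each arm, both on the time scale $\log^3T$ and at the horizon. An explicit UCB rule reproduces these numbers without dynamic programming. The main tool is an interchange inequality that takes the place of the Gittins index theorem, which fails for finite horizons.

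## 1 Introduction

In a stochastic Multi-Armed Bandit (MAB), a learner repeatedly pulls one of several arms and collects a random reward. Its regret measures how much exploration costs. An experimenter also needs to know how long exploration lasts, since a trial must end before a treatment is adopted. Zhang and Ying (2023) raised this question under the name *Regret Optimal Best Arm Identification*. Their EOCP-UG algorithm attains the Lai–Robbins regret constant and commits after $\mathcal O(\log^2T)$ expected rounds without knowing the gaps. They also observed that classical UCB keeps exploring long afterwards, and they suggested that this "over-exploration" is unnecessary.

**The End of Exploration:** The leading term of the regret cannot say when exploration should end. Algorithms with the same optimal constant stop anywhere from slightly after $\log T$ to $T^{1-o(1)}$, as Table 1 shows. We therefore study the policy that exactly maximizes expected total reward under a prior. This policy may explore until the last round and earns nothing for finishing early. Does it stop by itself, and when?

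**Connection to Index Policies:** With geometric discounting, one could approach this question through the Gittins index. With a finite horizon, the index theorem fails (Berry and Fristedt, 1985), and the optimal policy is defined by a joint dynamic program over all arms. Regret bounds say little about the order of its pulls, because postponing a late exploratory pull by one round can change the expected reward by as little as order $1/T$. We need to compare policies at that precision.

| Policy | Stopping rule | Length of exploration |
|---|---|---|
| Any regret optimal policy that does not use $T$ | none | $T^{1-o(1)}$ |
| EOCP-UG (Zhang and Ying, 2023) | adaptive | $\mathcal O(\log^2T)$ |
| DKL-UCB at risk $1/T$ (Yang et al., 2026) | adaptive | $o(\log T\,(\log\log T)^2)$ |
| Exact Bayes-optimal policy **(Theorem 1)** | none | $\Theta(\log^3T)$, explicit limit law |
| Calibrated UCB **(Corollary 2)** | none | same time, up to a factor $1+o(1)$ |
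| UCB with constant rate $l\sim\log T$ **(Corollary 2)** | none | same limit law |

*Table 1: Length of exploration on a fixed instance with unknown gaps. The two rows with a stopping rule hold in expectation, and the others hold in probability.*

**Our Contributions:** We prove that the optimal policy stops exploring after order $\log^3T$ rounds, and we identify the limit law (Theorem 1). This is also the sharp threshold for committing irrevocably without changing any of its actions (Corollary 1). The law comes from a description of the policy's trajectory that is exact to the last pull (Theorem 2). In particular, an explicit UCB algorithm collects the very same rewards with probability tending to one (Corollary 2). Underlying these results is a structural fact: whenever the horizon is long compared with the data collected, every optimal move nearly maximizes an optimistic index (Theorem 3).

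## 2 Preliminaries

**Stochastic Multi-armed Bandits:** There are $A\ge2$ arms and $T$ rounds. The $j$-th pull of arm $a$ returns $W_{a,j}$. These rewards are independent with law $\nu_{\mu_a}$, where either $\nu_\mu=\mathcal N(\mu,1)$ for all arms, or $\nu_\mu=\mathsf{Ber}(\mu)$ with $0<\mu<1$ for all arms. All policies are run on the same reward table, whose law is $\mathbb P_{\boldsymbol\mu}$. Let $N_t(a)$ be the number of pulls of arm $a$ in the first $t$ rounds.

Write $v(\mu)$ for the variance of $\nu_\mu$ and $\mathsf{KL}(\mu,\mu')$ for the divergence from $\nu_\mu$ to $\nu_{\mu'}$. Put $\mathsf{KL}^+(\mu,\mu')=\mathsf{KL}(\mu,\mu')\mathbf 1_{\mu<\mu'}$. The instance is fixed as $T\to\infty$, and arm $1$ is its unique best arm. Set
$$L=\log T,\qquad \Delta_a=\mu_1-\mu_a,\qquad d_a=\mathsf{KL}(\mu_a,\mu_1).$$

**Beliefs and the Optimal Policy:** A *belief* $p$ about an unknown mean $\theta$ has a mean $m$ and a weight $k$. In the Gaussian model it is $\mathcal N(m,1/k)$ with $k\ge1$. In the Bernoulli model it is $\mathsf{Beta}(\alpha,\beta)$ with $\alpha,\beta\ge1$, $k=\alpha+\beta$ and $m=\alpha/k$. A reward $W$ changes $(k,km)$ into $(k+1,km+W)$.

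The learner starts from fixed independent priors of this form. A *state* consists of the current beliefs $p_1,\dots,p_A$ and the number $n$ of remaining rounds. An *optimal move* is an arm that attains the maximum in the Bellman recursion for expected total reward. The policy $\pi^*$ always makes an optimal move, with any fixed measurable rule for ties. The expected improvement of a belief over a level $\lambda$ is
$$\mathsf{EI}(p,\lambda)=\mathbb E_{\theta\sim p}(\theta-\lambda)^+ .$$

**Commitment:** The *end of exploration* $T_{\rm e}$ is the last round in which a suboptimal arm is pulled. A policy *commits* at a stopping time $T_{\rm c}$ if it then selects one arm for all remaining rounds. The time $T_{\rm e}$ is not itself a stopping time. Corollary 1 connects the two notions.

**Overshoots:** For $a\ne1$, consider the random walk with steps $\log\frac{d\nu_{\mu_a}}{d\nu_{\mu_1}}(W_{a,j})$. Call the instance *generic* if all these walks are non-arithmetic. Every Gaussian instance is generic. A Bernoulli instance is generic when each ratio $\log\frac{\mu_a}{\mu_1}\big/\log\frac{1-\mu_a}{1-\mu_1}$ is irrational, which excludes a null set.

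On a generic instance, the overshoot of the walk over a high level converges in law to a variable $R_a$ with density $\mathbb P(H_a>r)/\mathbb E H_a$ on $r>0$. Here $H_a$ is the first positive value of the walk. We take the $R_a$ to be independent.

## 3 A Low-Complexity Algorithm

Our algorithm is KL-UCB (Garivier and Cappé, 2011) with an exploration rate calibrated down to its constant term. For means $m<m'$, define
$$
\mathcal L(m,m')=\exp\Big(-\sum_{j\ge1}\frac{1-\mathsf{TV}(\nu_m^{\otimes j},\nu_{m'}^{\otimes j})}{j}\Big),
$$
$$
\chi(m,m')=\log\frac{\mathcal L(m,m')\,\sqrt{v(m)}\;v(m')\,\mathsf{KL}(m,m')^{3/2}}{\sqrt{2\pi}\,(m'-m)^3},
$$
where $\mathsf{TV}$ is total variation distance. The number $\mathcal L$ is due to Lorden (1977). The series converges geometrically and locally uniformly, so both functions are continuous. For Gaussian rewards with $\Delta=m'-m$,
$$\chi(m,m')=-\log(4\sqrt\pi)-2\sum_{j\ge1}\frac{\Phi(-\Delta\sqrt j/2)}{j}.$$

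> **Algorithm 1: Calibrated UCB.** In each round:
>
> 1. Let $m^*=\max_b m_b$.
> 2. If $m_b<m^*$, let $\hat\chi_b$ be $\chi(m_b,m^*)$ clipped to $[-\log L,\log L]$. Otherwise let $\hat\chi_b=0$.
> 3. Set $\hat l_b=L-\frac32\log L+\hat\chi_b$ and $\mathsf{UCB}(b)=\max\{\lambda: k_b\,\mathsf{KL}^+(m_b,\lambda)\le \hat l_b\}$.
> 4. Pull an arm with the largest $\mathsf{UCB}$ and update its belief.

The algorithm has no stopping rule. For a suboptimal arm, its rate estimates
$$l_a=\log T-\tfrac32\log\log T+\chi(\mu_a,\mu_1).$$

## 4 Main Results

### 4.1 The End of Exploration for the Optimal Policy

**Theorem 1.** *On every generic instance, the optimal policy $\pi^*$ satisfies, under $\mathbb P_{\boldsymbol\mu}$,*
$$
\frac{T_{\rm e}}{\log^3T}\ \xrightarrow{\ d\ }\ \max_{a\ne1}\ \frac{2\Delta_a^2}{v(\mu_1)\,d_a^2\,R_a^2}.
$$
*For Gaussian rewards the limit is $\max_{a\ne1}8/(\Delta_aR_a)^2$.*

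The distribution function of the limit is
$$
G(x)=\prod_{a\ne1}\mathbb P\big(R_a>r_a(x)\big),\qquad r_a(x)=\frac{\Delta_a}{d_a}\sqrt{\frac{2}{v(\mu_1)\,x}} .
$$
It does not depend on the prior. Since $1-G(x)\asymp x^{-1/2}$, its mean is infinite.

**Corollary 1.** *Fix a generic instance and $x>0$. Any policy that commits by round $x\log^3T$ plays the same $T$ actions as $\pi^*$ with probability at most $G(x)+o(1)$. This bound is attained by following $\pi^*$ until the pre-determined time $\lfloor x\log^3T\rfloor$ and then committing to the most pulled arm.*

**Origin of the Exponent:** One pull moves the upper confidence bound of a well-explored suboptimal arm by order $1/\log T$. The lowest value it takes before falling below $\mu_1$ therefore exceeds $\mu_1$ by that order. The bonus of the best arm is about $\sqrt{2v(\mu_1)\log T/t}$, and it shrinks to the same order when $t\asymp\log^3T$. The difficulty is to show that $\pi^*$ obeys this comparison.

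### 4.2 The Trajectory of the Optimal Policy

Let $Z_{a,j}$ be the value of $k_a\mathsf{KL}^+(m_a,\mu_1)$ after $j$ pulls of arm $a$, and put
$$J_a(l)=\min\{j: Z_{a,j}>l\}.$$
This first-passage time depends on the reward table only through arm $a$.

**Theorem 2.** *Both $\pi^*$ and Algorithm 1 have the following properties.*

*(a) For $x>0$, let $\lambda_x>\mu_1$ solve $\sum_b1/\mathsf{KL}(\mu_b,\lambda_x)=x$. Then for every arm $b$,*
$$\frac{N_{\lfloor x\log T\rfloor}(b)}{\log T}\to\frac1{\mathsf{KL}(\mu_b,\lambda_x)}\quad\text{in probability.}$$

*(b) On a generic instance, for every $a\ne1$ and $x>0$,*
$$
\mathbb P_{\boldsymbol\mu}\Big(N_{\lfloor x\log^3T\rfloor}(a)=J_a\big(l_a-r_a(x)\big)\Big)\to1,
\qquad
\mathbb P_{\boldsymbol\mu}\big(N_T(a)=J_a(l_a)\big)\to1 .
$$

**Corollary 2.** *Fix a generic instance.*

*(a) With probability tending to one, Algorithm 1 and $\pi^*$ pull every arm equally often, and so collect the same rewards. The ratio of their times $T_{\rm e}$ tends to one in probability.*

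*(b) Theorem 1 also holds for KL-UCB with any constant rate $l=(1+o(1))\log T$, run with empirical means and pull counts for all $T$ rounds.*

**The Source of Over-Exploration:** Part (b) covers the sampling rules of Zhang and Ying's EOCP and KL-EOCP with their stopping rules removed. Optimism with a rate tied to the horizon therefore stops exploring by itself.

In contrast, consider a policy that does not use $T$ and is regret optimal on every instance. Lai and Robbins (1985, Theorem 2) show that $N_t(a)\ge(1-\varepsilon)\log t/d_a$ with probability tending to one. Together with the matching bound on the mean, this gives $N_t(a)/\log t\to1/d_a$ in probability, and hence $T_{\rm e}=T^{1-o(1)}$. For such policies, late exploration is forced by not knowing the horizon.

### 4.3 Optimism of the Optimal Policy

**Theorem 3.** *There is $n_0(A)$ with the following property. Consider a state with $n\ge n_0$ remaining rounds and all weights at most $\kappa$, where $\log n\le\kappa\le n^{1/200}$. If for some level $\lambda$ and arms $a,b$,*
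$$n\,\mathsf{EI}(p_a,\lambda)\le\kappa^{-2}\qquad\text{and}\qquad n\,\mathsf{EI}(p_b,\lambda)\ge\kappa^{7},$$
*then $a$ is not an optimal move. In particular, in the Gaussian model every optimal move $a$ satisfies*
$$
m_a+\sqrt{\frac{2(\log n+2\log\kappa)}{k_a}}\ \ge\ \max_b\Big\{m_b+\sqrt{\frac{2(\log n-9\log\kappa)}{k_b}}\Big\}.
$$

During exploration, $\kappa$ is a power of $\log T$. So in the Gaussian model $\pi^*$ follows UCB up to $\mathcal O(\log\log T)$ in the exploration rate.

**Proof Roadmap:** We give each arm a short sequential test of whether its mean exceeds $\lambda$. A competitor to $\pi^*$ first *rehearses* it: it makes the pulls of arms that have not failed their tests, and answers the other requests with artificial rewards at no cost in time. If some test succeeds, the skipped pulls are never made. If all tests fail, they are made afterwards. Optimality of $\pi^*$ then yields an inequality (Lemma 1) whose terms are of order $1/n$, up to powers of $\kappa$ in the states that matter.

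This inequality gives Theorem 3. Combined with a sharp one-armed threshold (Lemma 5), it also shows that $\pi^*$ makes its last exploratory pulls neither early nor late. Nonlinear renewal theory turns these two bounds into exact counts and the limit law.

## 5 Conclusion

The exactly optimal finite-horizon policy explores optimistically and settles on the best arm after order $\log^3T$ rounds. An explicit UCB rule matches its final pull counts exactly and its end of exploration asymptotically. The limit theorems concern fixed instances and hold in probability or in distribution. They do not describe ties or the mean of $T_{\rm e}$, and we have not tried to make $n_0$ small.

## A Related Works

### A.1 Regret and Commitment

Garivier et al. (2016) showed that uniform exploration followed by commitment loses a factor of two in regret. Zhang and Ying (2023) removed this loss with optimistic exploration. Qin and Russo (2024) found the first-order frontier between regret and experiment length. Yang et al. (2026) showed that minimal leading regret at risk $\delta$ needs $\omega(\log(1/\delta))$ samples, and nearly matched this bound. These works design stopping rules, whereas we study when the unconstrained optimum stops exploring.

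### A.2 Bayesian Bandits

Bradt et al. (1956) solved the finite-horizon problem with one unknown arm. Chernoff and Ray (1965) and Burnetas and Katehakis (2003) studied its asymptotics. For the discounted problem solved by Gittins (1979), the patient limit is treated by Kelly (1981), Chang and Lai (1987) and Russo (2021). The last two relate the index to UCB. Lai (1987) showed that a UCB rule attains the optimal finite-horizon Bayes regret to first order. Jacko (2019) surveys the finite-horizon problem.

The closest work on $\pi^*$ itself is Lattimore (2016). He found the rate $\log n-\frac32\log\log n+\mathcal O(1)$ for the Gaussian one-armed index. He also proved logarithmic regret for $\pi^*$ with two arms by comparing it with the index policy. To our knowledge, neither the exact pull counts of $\pi^*$ nor its end of exploration has been determined before.

### A.3 Trajectories of UCB

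Salomon and Audibert (2011) note that a horizon-dependent rate moves exploration earlier. Deterministic approximations that equalize UCB indices, as in Theorem 2(a), appear for UCB in Kalvit and Zeevi (2021) and Khamaru and Zhang (2024).

### A.4 Techniques

Splitting pulls at a level comes from proofs of the index theorem, in particular Weber (1992). Bounding an index by expected improvement appears in Gutin and Farias (2016), Lattimore (2016) and Russo (2021). The last two also obtain lower bounds from explicit stopping rules, as we do in Lemma 4. The optimal stopping fact behind Lemma 5 is due to Lorden (1977), and we include a proof. The rehearsal construction in Lemma 1 is what carries these one-armed ideas to several arms and a finite horizon.

## B Proofs of Main Results

### B.1 Interchange Inequalities and One-Armed Estimates

We first state five lemmas. Their proofs are in Appendices C and D.

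Fix a state and a level $\lambda$. The symbols $\mathbb P$ and $\mathbb E$ without a subscript now refer to the learner's model: the means $\theta_c\sim p_c$ are independent, and future rewards of arm $c$ are i.i.d. with mean $\theta_c$. Put $X_c=\theta_c-\lambda$, dropping the index for a single arm, and write $\mathbb E[Y;E]=\mathbb E[Y\mathbf 1_E]$. Define
$$Q_n(p,\lambda)=\sup_{1\le\sigma\le n}\mathbb E[X\sigma],\qquad V_n(p,\lambda)=\max\{Q_n(p,\lambda),0\},$$
where $\sigma$ ranges over stopping times of the arm's rewards. Both quantities are nondecreasing in $n$ and nonincreasing in $\lambda$.

Fix an integer $h\le n/A$. A *trial* of an arm is a stopping time $0\le\tau\le h$ of its rewards, together with a success event $S$ determined at time $\tau$. We write $F$ for the complement of $S$ and $p^\tau$ for the belief at time $\tau$. The *empty* trial has $\tau=0$ and $S=\emptyset$. A trial is *self-financing* if for every $j$, on $\{\tau>j\}$,
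$$
\mathbb E\big[X(\tau-j)+\mathbf 1_S\big((n-Ah)X^+-nX^-\big)\,\big|\,W_1,\dots,W_j\big]\ge0. \tag{1}
$$

**Lemma 1 (Interchange).** *Give each arm $c$ a self-financing trial $(\tau_c,S_c)$, with the empty trial for arm $a$, and let $S=\bigcup_cS_c$. Let $N_c$ be the pull counts of an optimal policy over the $n$ remaining rounds. Then*
$$
-\mathbb E[X_aN_a;S]\le \mathbb P(S)\sum_{c\ne a}\mathbb E[V_n(p_c^{\tau_c},\lambda);F_c]+n\sum_c\mathbb E[X_c^-;S_c]+\sum_{b\ne c}\mathbb E[\tau_b]\,\mathbb E[X_c^+;F_c]. \tag{2}
$$
*If the policy starts with arm $a$, the left side is at least $-\mathbb P(S)\,Q_n(p_a,\lambda)$.*

**Lemma 2 (Exclusion).** *If $Q_n(p_a,\lambda)+n\mathbb E[X_b^-]<0$ for some $b\ne a$, then $a$ is not an optimal move.*

**Lemma 3 (Posterior tails).**

*(a) If $\lambda\ge m$, then $\mathbb E X^+\le Ce^{-k\mathsf{KL}(m,\lambda)}$. If $\lambda\le m$, the same bound holds for $\mathbb E X^-$.*

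*(b) For $\lambda$ in a compact set of means, $|\log\mathsf{EI}(p,\lambda)+k\mathsf{KL}^+(m,\lambda)|\le C(1+|m|+\log k)$.*

*(c) If $k\to\infty$, $m\to\mu$ and $\lambda\to\mu'$ for means $\mu<\mu'$, then*
$$\mathsf{EI}(p,\lambda)\sim\frac{\sqrt{v(\mu)}\,v(\mu')}{\sqrt{2\pi}\,(\mu'-\mu)^2}\,k^{-3/2}e^{-k\mathsf{KL}(m,\lambda)}.$$

**Lemma 4 (Trials).** *Let $\log n\le\kappa\le n^{1/200}$, $k\le\kappa$ and $y=n\mathsf{EI}(p,\lambda)\le\kappa^7$. Put $w=1$ in the Gaussian model and $w=1-\lambda$ in the Bernoulli model. Assume $w\ge n^{-1/2}$ and take $h=\lceil n^{1/5}/w\rceil$. The following hold for large $n$. The threshold on $n$, the constant $C$ and the sequence $\varepsilon_n\to0$ depend only on $A$.*

*(a) $V_n(p,\lambda)\ge y-C\kappa^2$. If $y\le\kappa^{-2}$, then $Q_n(p,\lambda)\le-1/(10\kappa)$.*

*(b) With $\bar y=\min\{y,\kappa^2\}$, some self-financing trial satisfies*
$$\mathbb E[V_n(p^\tau,\lambda);F]\le n^{-1/10},\qquad \mathbb E[X^+;F]\le\frac{C\bar y}{n},\qquad \mathbb E[X^-;S]\le\frac{C\bar y}{n^3},$$
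$$\mathbb E\tau\le\frac{C\kappa\bar y}{w},\qquad nw\,\mathbb P(S)\ge V_n(p,\lambda)-\varepsilon_ny .$$

**Lemma 5 (Sharp threshold).** *Fix means $\mu<\mu'$ and put $\psi=(\mu'-\mu)/\mathcal L(\mu,\mu')$. Let $n\to\infty$, $k\asymp\log n$, $m\to\mu$ and $\lambda\to\mu'$, with $y=n\mathsf{EI}(p,\lambda)$ bounded. If $\limsup y<\psi$, then $\limsup Q_n(p,\lambda)<0$. If $\liminf y>\psi$, then $\liminf V_n(p,\lambda)>0$.*

### B.2 Proof of Theorem 3

We prove a stronger statement, which is also needed for Theorem 2.

**Proposition 1.** *Let $n$, $\kappa$ and the state be as in Theorem 3. If $Q_n(p_a,\lambda)\le-1/(10\kappa)$ and $\max_b n\mathsf{EI}(p_b,\lambda)\ge\kappa^7$, then $a$ is not an optimal move.*

**Proof.** Raise $\lambda$ until the maximum equals $\kappa^7$, and let arm $b$ attain it. The hypothesis on arm $a$ is preserved. Every belief has density at most $\kappa$ (Section D.1). In the Bernoulli model this gives $\kappa^7/n\le\kappa w^2/2$, so $w\ge n^{-1/2}$. Thus Lemma 4 applies to every arm.

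Since $V_n(p_a,\lambda)=0$, Lemma 4(a) gives $\mathbb E X_a^+\le C\kappa^2/n$. In particular $b\ne a$. Give arm $a$ the empty trial and every other arm the trial of Lemma 4(b). Then
$$\mathbb P(S)\ge\mathbb P(S_b)\ge\frac{\kappa^7}{2nw},$$
while the last two terms of (2) total at most $C\kappa^5/(nw)$. If an optimal policy started with $a$, dividing (2) by $\mathbb P(S)$ would give
$$\frac1{10\kappa}\le An^{-1/10}+C\kappa^{-2}.$$
This is false for large $n$, because $\log n\le\kappa\le n^{1/200}$. ∎

The first claim of Theorem 3 follows from Lemma 4(a). For the second, put $z=(\lambda-m)\sqrt k$ and let $\phi$ be the standard normal density. A Gaussian belief has
$$
\mathsf{EI}(p,\lambda)=k^{-1/2}\phi(z)\int_0^\infty ue^{-zu-u^2/2}\,du. \tag{3}
$$
For $z\ge0$, the integral lies between $C^{-1}(1+z)^{-2}$ and $1$. So $n\mathsf{EI}\le\kappa^{-2}$ when $z\ge\sqrt{2\log(n\kappa^2)}$, and $n\mathsf{EI}\ge\kappa^7$ when $z=\sqrt{2\log(n/\kappa^9)}$. If the displayed inequality of Theorem 3 failed, the first claim would apply with $\lambda$ equal to its right side. ∎

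### B.3 Proof of Theorem 2

Let $\mathcal E$ be the event that $|m_b-\mu_b|\le L^{1/4}/\sqrt{k_b}$ for every arm after each number $j\le T$ of its pulls. The law of the iterated logarithm gives $\mathbb P_{\boldsymbol\mu}(\mathcal E)\to1$. All error terms below are deterministic and uniform over beliefs that satisfy these inequalities. Define
$$
Z_b(\lambda)=k_b\mathsf{KL}^+(m_b,\lambda),\quad \psi_a=\frac{\Delta_a}{\mathcal L(\mu_a,\mu_1)},\quad\gamma_a=\frac{\Delta_a}{v(\mu_1)d_a},\quad u(x)=\sqrt{\frac{2v(\mu_1)}x}.
$$
Then $r_a(x)=\gamma_au(x)$.

We use $\mathsf{KL}(m,\lambda)\le(m-\lambda)^2/v(\lambda)$ for weights at most $L^{2/3}$, and Taylor expansion for larger weights. For fixed $\lambda\ge\mu_1$ and $u\ge0$, this gives
$$Z_b(\lambda)=k_b\mathsf{KL}(\mu_b,\lambda)+o(L)\qquad\text{if }k_b=\mathcal O(L), \tag{4}$$
$$Z_1\Big(\mu_1+\frac uL\Big)=\frac{k_1u^2}{2v(\mu_1)L^2}+o(L)\qquad\text{if }k_1=\mathcal O(L^3)\text{ or }u=0. \tag{5}$$
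By Lemma 3(b), for $k_b\le L^5$ and $\lambda$ in a compact set,
$$\log\mathsf{EI}(p_b,\lambda)=-Z_b(\lambda)+o(L). \tag{6}$$
Finally, let $a\ne1$, $k_a\sim L/d_a$ and $\lambda\to\mu_1$, and let $u$ be bounded. The identity $\partial_\lambda\mathsf{KL}(m,\lambda)=(\lambda-m)/v(\lambda)$, Lemma 3(c) and the definition of $l_a$ give
$$
Z_a\Big(\lambda+\frac uL\Big)=Z_a(\lambda)+\gamma_au+o(1),\qquad T\,\mathsf{EI}(p_a,\lambda)=\psi_a\,e^{\,l_a-Z_a(\lambda)+o(1)}. \tag{7}
$$
By (4), $J_a(l)\sim L/d_a$ on $\mathcal E$ whenever $l\sim L$. Up to round $L^4$, we apply Theorem 3 and Proposition 1 with $\kappa=L^5$ and $n\sim T$.

**Step 1: The Time Scale $\log T$.** Work on $\mathcal E$. Fix a mean $\lambda>\mu_1$ and $\eta\in(0,1)$, and put $n_b=L/\mathsf{KL}(\mu_b,\lambda)$. Suppose arm $a$ has exactly $\lceil(1+\eta)n_a\rceil$ pulls while some arm $b$ has at most $(1-\eta)n_b$. By (4),
$$Z_a(\lambda)\ge(1+\eta/2)L,\qquad Z_b(\lambda)\le(1-\eta/2)L.$$
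So Algorithm 1 does not pull $a$. By (6) and Theorem 3, neither does $\pi^*$ up to round $L^4$.

At time $t=\lfloor\sum_bn_b\rfloor$, it follows that either every count exceeds $(1-\eta)n_b$, or every count is at most $\lceil(1+\eta)n_b\rceil$. The counts sum to $t$, so $|N_t(b)-n_b|\le\eta t+\mathcal O(1)$ for all $b$. This proves part (a).

For Algorithm 1, the same comparison shows that once a suboptimal arm has $k_a\sim L/d_a$, every arm has $\Omega(L)$ pulls. All belief means are then within $o(1)$ of the true means, so $\hat l_a=l_a+o(1)$.

**Step 2: No Early or Additional Pulls.** We show that for fixed $x,\eta>0$ and large $T$, on $\mathcal E$,
$$
N_{\lfloor xL^3\rfloor}(a)\le J_a\big(l_a-r_a(x)+\eta\big),\qquad N_T(a)\le J_a(l_a+\eta). \tag{8}
$$
Choose $0\le u<u(x)$ with $\gamma_au\ge r_a(x)-\eta/2$, and put $\lambda=\mu_1+u/L$. Suppose that at a time $t\le xL^3$, arm $a$ has exactly $J_a(l_a-r_a(x)+\eta)$ pulls. By (7) and (5), for some constant $\delta>0$,
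$$Z_a(\lambda)\ge l_a+\eta/2-o(1),\qquad Z_1(\lambda)\le(1-\delta)L .$$
Hence $\mathsf{UCB}(a)<\lambda\le\mathsf{UCB}(1)$, and Algorithm 1 does not pull $a$.

For $\pi^*$, (7) gives $n\mathsf{EI}(p_a,\lambda)\le\psi_ae^{-\eta/2}+o(1)$. By Lemma 5, $Q_n(p_a,\lambda)$ is below a negative constant. By (6), $n\mathsf{EI}(p_1,\lambda)\ge\kappa^7$. Proposition 1 therefore excludes arm $a$, which proves the first bound.

The same argument with $u=0$ proves the second bound for Algorithm 1. It also shows that $\pi^*$ cannot violate the second bound up to round $L^4$. Suppose the first violation by any arm occurs later, through a pull of $a$. At that time all suboptimal arms have $\mathcal O(L)$ pulls, so $k_1\ge L^4/2$.

Take $\lambda=\mu_1-L^{-5/4}$. By (7) and Lemma 5, $Q_n(p_a,\lambda)\le Q_T(p_a,\lambda)$ is below a negative constant. On the other hand, $m_1-\lambda\ge L^{-5/4}/2$. Lemma 3(a) and $\mathsf{KL}(m,\lambda)\ge(m-\lambda)^2/2$ give
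$$n\mathbb E X_1^-\le CTe^{-L^{3/2}/16}\to0.$$
This contradicts Lemma 2.

**Step 3: No Late Pulls.** We show that for fixed $x,\eta>0$,
$$
\mathbb P_{\boldsymbol\mu}\Big(N_{\lfloor xL^3\rfloor}(a)\ge J_a\big(l_a-r_a(x)-\eta\big)\Big)\to1. \tag{9}
$$
Choose $0<x'<x$ and $\delta>0$ such that $u'=u(x')$ satisfies $\gamma_a(u'+4\delta)<r_a(x)+\eta$. Put $t_1=\lceil x'L^3\rceil$ and $t_2=\lfloor xL^3\rfloor$. Step 1 with $\lambda\downarrow\mu_1$, together with (8), gives a deterministic $\epsilon_T\to0$ such that on $\mathcal E$,
$$|N_t(b)-L/d_b|\le\epsilon_TL\qquad\text{for all }b\ne1\text{ and }t\ge t_1. \tag{10}$$

Call a state at a time in $[t_1,t_2]$ *overdue* if its beliefs satisfy the inequalities defining $\mathcal E$, its counts satisfy (10), and $Z_a(\mu_1)\le l_a-r_a(x)-\eta$. If $\mathcal E$ holds and the event in (9) fails, then every state in this window is overdue.

In an overdue state, define $g_b$ by $Z_b(g_b)=l_b$ for $b\ne1$. Then $g_b\to\mu_1$. By (7) and (5), for a constant $\delta'>0$,
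$$
g_a\ge\mu_1+\frac{u'+4\delta}L,\qquad Z_1\Big(\mu_1+\frac{u'+\delta}L\Big)\ge(1+\delta')L. \tag{11}
$$
So Algorithm 1 never pulls arm $1$ in an overdue state. By (10), the window contains only $o(L)$ other pulls. This proves (9) for Algorithm 1.

*Bounding one delay of $\pi^*$.* Start from an overdue state, and let $D$ be the number of consecutive pulls of arm $1$ that $\pi^*$ makes next. We claim that
$$\mathbb E D\le CL^2. \tag{12}$$
Take $\lambda=\max_{b\ne1}g_b-\delta/L$. By (7), every $b\ne1$ has
$$n\mathsf{EI}(p_b,\lambda)\le\psi_be^{\gamma_b\delta}+o(1),$$
with equality for the maximizing arm. Give these arms the trials of Lemma 4 with $\kappa=CL$. Here $w\asymp1$ and $\bar y=\mathcal O(1)$. Give arm $1$ the empty trial. Lemmas 5 and 4(b), applied to the maximizing arm, show that $\mathbb P(S)\ge1/(Cn)$.

By (11) and (6), $\mathsf{EI}(p_1,\lambda-2\delta/L)\le T^{-1-\delta'/2}$. Thus $n\mathbb E X_1^+\to0$, and Markov's inequality gives $n\mathbb P(X_1>-\delta/L)\to0$. Now $D\le N_1\le n$, and $(X_1,D)$ is independent of $S$. Therefore
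$$
-\mathbb E[X_1N_1;S]\ \ge\ \mathbb P(S)\big(\mathbb E[X_1^-D]-n\mathbb E X_1^+\big)\ \ge\ \mathbb P(S)\Big(\frac\delta L\,\mathbb E D-o(1)\Big).
$$
The right side of (2) is $o(1)\mathbb P(S)+\mathcal O(L/n)$. Dividing by $\mathbb P(S)$ proves (12).

*Returning to the true instance.* The expectation in (12) uses the learner's belief about arm $1$. Define a hybrid law $\mathbb H$ of the reward table as follows. The first $j_1=\lfloor t_1/2\rfloor$ rewards of arm $1$, and all rewards of the other arms, have their true law. A mean is then drawn from the belief $p$ about arm $1$ after those $j_1$ rewards, and it generates the later rewards of arm $1$. In an overdue state, arm $1$ has more than $j_1$ pulls. So (12) holds conditionally under $\mathbb H$.

A *run* is a possibly empty maximal block of pulls of arm $1$ that starts at $t_1$ or just after a later pull of another arm, cut off at $t_2$. Among the first $\lfloor2A\epsilon_TL\rfloor+1$ runs, let $\Sigma$ be the total length of those that start in an overdue state. By (12), $\mathbb E_{\mathbb H}\Sigma=o(L^3)$. Hence the event $B=\{\Sigma\ge(t_2-t_1)/2\}$ has $\mathbb H(B)\to0$. By (10), $B$ occurs whenever $\mathcal E$ holds and the event in (9) fails.

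The event $B$ depends only on the first $t_2$ rewards of each arm. Condition on the first $j_1$ rewards of arm $1$, which have the same law under both measures. By convexity, the conditional divergence from $\mathbb P_{\boldsymbol\mu}$ to $\mathbb H$ on this part of the table is at most
$$K=t_2\,\mathbb E_{\theta\sim p}\big[(\theta-\mu_1)^2/v(\theta)\big].$$
When the mean $m$ of $p$ is near $\mu_1$, we have $K=\mathcal O\big(t_2((m-\mu_1)^2+1/j_1)\big)$. So $K$ is bounded in probability. For the conditional probabilities, data processing gives
$$\mathbb P_{\boldsymbol\mu}(B\mid\cdot)\,\log\frac1{\mathbb H(B\mid\cdot)}\le K+\log2 .$$
Therefore $\mathbb P_{\boldsymbol\mu}(B)\to0$, which proves (9).

**Step 4: Exact Counts.** We use the nonlinear renewal theorem (Lai and Siegmund, 1977; Woodroofe, 1982, Theorem 4.1):

> Let $U_j$ be a non-arithmetic random walk with finite positive drift, generated by i.i.d. observations. Let $\xi_j$ be a function of the first $j$ observations with $\xi_j/j\to0$ almost surely. Suppose that for every $\varepsilon>0$ there is $\delta>0$ such that $\mathbb P(\max_{j\le i\le(1+\delta)j}|\xi_i-\xi_j|>\varepsilon)<\varepsilon$ for all large $j$. Then the overshoot of $U_j+\xi_j$ over a level $l\to\infty$ has the same limit law as the overshoot of $U_j$.

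The function $\ell=\log(d\nu_{\mu_a}/d\nu_{\mu_1})$ is affine, and $\mathsf{KL}(m,\mu_1)=\ell(m)+\mathsf{KL}(m,\mu_a)$. Hence $Z_{a,j}=\sum_{i\le j}\ell(W_{a,i})+\xi_j$, where Taylor expansion and the law of the iterated logarithm give
$$\xi_j=\text{const}+\frac{\big(\sum_{i\le j}(W_{a,i}-\mu_a)\big)^2}{2v(\mu_a)\,j}+o(1)\qquad\text{almost surely.}$$
The strong law and Kolmogorov's maximal inequality verify the two conditions on $\xi_j$. So for fixed $r\ge0$, as $l\to\infty$,
$$\mathbb P_{\boldsymbol\mu}\big(J_a(l)=J_a(l+r)\big)\to\mathbb P(R_a>r). \tag{13}$$

By (8) and (9), with probability tending to one, $N_{\lfloor xL^3\rfloor}(a)$ lies between $J_a(l_a-r_a(x)-\eta)$ and $J_a(l_a-r_a(x)+\eta)$. By (13), these two numbers coincide with limiting probability $\mathbb P(R_a>2\eta)$. Letting $\eta\downarrow0$ proves the first claim of part (b).

Similarly, $N_T(a)$ lies between $J_a(l_a-r_a(x)-\eta)$ and $J_a(l_a+\eta)$. Letting $\eta\downarrow0$ and $x\uparrow\infty$ proves the second claim. ∎

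### B.4 Proofs of Theorem 1 and the Corollaries

**Theorem 1.** We have $T_{\rm e}\le t$ exactly when $N_t(a)=N_T(a)$ for all $a\ne1$. By Theorem 2(b), the independence of the arms, and (13),
$$
\mathbb P_{\boldsymbol\mu}(T_{\rm e}\le xL^3)=\prod_{a\ne1}\mathbb P_{\boldsymbol\mu}\big(J_a(l_a-r_a(x))=J_a(l_a)\big)+o(1)\to G(x).
$$
This is the distribution function of the stated limit. ∎

**Corollary 1.** By (8), with probability tending to one, $\pi^*$ makes only $\mathcal O(L)$ suboptimal pulls. On this event, a policy that commits by round $xL^3$ and agrees with $\pi^*$ must commit to arm $1$. This forces $T_{\rm e}\le xL^3$. On the same event, arm $1$ is the most pulled arm at time $\lfloor xL^3\rfloor$, so the stated policy agrees with $\pi^*$ whenever $T_{\rm e}\le xL^3$. Theorem 1 completes the proof. ∎

**Corollary 2.** The equality of final counts is Theorem 2(b). For each $x$, that theorem also shows that the two policies' events $\{T_{\rm e}\le xL^3\}$ differ with vanishing probability. Since $G(0+)=0$ and $G(\infty)=1$, a fine finite geometric grid of values of $x$ gives the claim on the ratio.

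For part (b), replace every $l_b$ and $\hat l_b$ by $l$ in the proof for Algorithm 1. That proof uses only (4), (5), the first half of (7), and (13). These remain valid when $m_b$ and $k_b$ are the empirical mean and pull count, after one initial pull of each arm. ∎

## C Proofs of Interchange Inequalities

Call $X_c$ the *excess* of a pull of arm $c$. The expected reward of any policy equals $n\lambda$ plus its expected total excess, and randomization cannot improve on an optimal policy.

We use one observation repeatedly. Given the reward sequences of the other arms, $N_c$ is a stopping time of the rewards of arm $c$. Indeed, the first $j$ rewards of $c$ then determine whether the policy ever requests another one.

### C.1 Proof of Lemma 1

Let $\pi$ be the optimal policy. Call the $j$-th pull of arm $c$ *low* if $F_c$ holds and $j>\tau_c$, and *high* otherwise. The type of a pull is known before it is made. We construct a competitor $\pi'$ in three stages.

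**Stage 1: Rehearsal.** Simulate $\pi$ for $n$ requests, and answer each high request by a real pull. When the trial of arm $c$ fails, draw an artificial mean from $p_c^{\tau_c}$. Answer all low requests for $c$ by artificial rewards with that mean. These answers use no rounds.

The table seen in the simulation has the same law as the real table. In either run, the event that the $j$-th request for $c$ is made and is high depends only on the first $j-1$ real rewards of $c$ and on data independent of arm $c$. In expectation, its excess can therefore be replaced by the posterior mean of $X_c$ after $j-1$ rewards. Hence the expected excess of Stage 1 equals the expected excess of the high pulls of $\pi$.

**Stage 2: Completion.** If a successful trial has been observed, pull such an arm in all remaining rounds. This contributes at least $-n\sum_c\mathbb E[X_c^-;S_c]$ in expectation.

Otherwise, all real pulls so far belong to trials. Complete the unfinished trials one after another. At the first success, pull that arm in all remaining rounds, of which there are between $n-Ah$ and $n$. By (1), each completion, including this final block when it succeeds, has nonnegative conditional expected excess.

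**Stage 3: Replay.** This stage is reached exactly when all trials fail, and $\sum_c\tau_c$ rounds have then been used. Restart $\pi$ on the real table. Answer high requests from the record, and answer low requests by real pulls until time runs out.

On this event $\pi$ makes $n-\sum_c\min\{N_c,\tau_c\}$ low pulls. So $\pi'$ makes all of them except the last $\sum_b(\tau_b-N_b)^+$. If $\tau_b>N_b$, then arm $b$ has no low pulls. The omitted excess is therefore at most
$$\sum_{b\ne c}\tau_b\,X_c^+\mathbf 1_{F_c}.$$
By independence of the arms, its expectation is the last term of (2).

**Comparison.** Let $Y_{\rm low}$ be the total excess of the low pulls of $\pi$. On $S$, the competitor does not replay them. Since $\pi'$ is no better than $\pi$,
$$
-\mathbb E[Y_{\rm low};S]\le n\sum_c\mathbb E[X_c^-;S_c]+\sum_{b\ne c}\mathbb E[\tau_b]\,\mathbb E[X_c^+;F_c].
$$
We have
$$Y_{\rm low}=X_aN_a+\sum_{c\ne a}\mathbf 1_{F_c}X_c(N_c-\tau_c)^+.$$
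On $F_c$, the event $S$ equals $\bigcup_{b\ne c}S_b$, which is independent of arm $c$. Condition on the other arms' rewards and on the trial of $c$. Then $(N_c-\tau_c)^+$ is a stopping time bounded by $n$. So the term for arm $c$ contributes at most $\mathbb P(S)\mathbb E[V_n(p_c^{\tau_c},\lambda);F_c]$ to $\mathbb E[Y_{\rm low};S]$. This proves (2).

If $\pi$ starts with $a$, then $N_a\ge1$. The event $S$ depends only on the other arms, so conditioning on their rewards gives $\mathbb E[X_aN_a;S]\le\mathbb P(S)Q_n(p_a,\lambda)$. ∎

### C.2 Proof of Lemma 2

Suppose an optimal policy starts with $a$. Simulate it with artificial rewards for arm $a$, generated from a mean drawn from $p_a$. At each request for $a$, pull arm $b$ instead and ignore the observation. The simulated history has its original law, jointly with the means of the arms other than $a$. The expected reward therefore increases by
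$$\mathbb E[(X_b-X_a)N_a]\ge-n\mathbb E X_b^--Q_n(p_a,\lambda)>0,$$
which is a contradiction. ∎

## D Proofs of One-Armed Estimates

### D.1 Proof of Lemma 3

Write $p(t)$ for the density of the belief. For a Beta belief, $\alpha,\beta\ge1$ gives
$$\mathbb P(\theta>t)\ge p(t)(1-t)/\beta,\qquad\mathbb P(\theta<t)\ge p(t)\,t/\alpha. \tag{14}$$
Adding these shows $p\le k$, which also holds for Gaussian beliefs. Consequently,
$$\mathbb E(\theta-m)^+=\tfrac12\mathbb E|\theta-m|\ge\frac1{8k}. \tag{15}$$

In both models,
$$p(\theta)=c_k(m)\,v(\theta)^{-1}e^{-k\mathsf{KL}(m,\theta)}.$$
By Stirling's formula, $C^{-1}\le c_k(m)\le C\sqrt k$, and $c_k(m)\sim\sqrt{kv(\mu)/2\pi}$ in the setting of (c). For $\lambda\ge m$,
$$\mathbb E X^+\le\int_{\theta>\lambda}(\theta-m)p(\theta)\,d\theta=\frac{c_k(m)}k\,e^{-k\mathsf{KL}(m,\lambda)}.$$
The lower tail is symmetric. This proves (a), and the upper bound in (b) when $m\le\lambda$.

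For the matching lower bound, integrate over an interval of length $1/(Ck)$ to the right of $\lambda$. On it, $k\mathsf{KL}(m,\cdot)$ varies by at most $C(1+|m|)$. When $m>\lambda$, (15) gives $1/(8k)\le\mathsf{EI}\le|m|+C$, which completes (b).

For (c), the same integral shows that the region beyond a fixed neighborhood of $\mu'$ is negligible. On the rest, substitute $\theta=\lambda+u/k$. Dominated convergence gives
$$\mathsf{EI}(p,\lambda)\sim p(\lambda)k^{-2}\int_0^\infty ue^{-u(\mu'-\mu)/v(\mu')}\,du,$$
which is the claim. ∎

### D.2 Proof of Lemma 4

By (15), $\lambda-m\ge1/(8\kappa)-y/n\ge1/(9\kappa)$. For $1\le\sigma\le n$ we have $X\sigma\le X+(n-1)X^+$, so $Q_n\le y-1/(9\kappa)$. If $y\le\kappa^{-2}$, all claims follow with the empty trial. From now on assume $y>\kappa^{-2}$, and put $s=w/\kappa$.

**Mass Near the Level.** The hazard rate of $X$ is at most $2/s$ on $(-\infty,s]$. For Beta beliefs this follows from (14). For Gaussian beliefs, (3) gives $z\le\sqrt{3\log n}$, so the hazard rate is at most $\sqrt k(z+2)\le2\kappa$.

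It follows that $\mathbb P(X>-s)\le e^4\mathbb P(X>s)$. By Markov's inequality,
$$
\mathbb P(X>-s)\le\frac{Cy}{ns},\qquad\text{and the density of $X$ on $[0,s]$ is at most }\frac{Cy}{ns^2}. \tag{16}
$$
In both models we also have $\mathbb E X^-\le\kappa$.

**The Trial.** By backward induction, choose a trial that maximizes, from every history, the conditional expectation of
$$Y=X\tau+\mathbf 1_S\big((n-Ah)X^+-n^3X^-\big).$$
Stopping with failure is always available, so this trial is self-financing and $U=\mathbb E Y\ge0$. Following a success by $n-Ah$ more pulls shows that $U\le V_n$.

We claim that for every stopping time $\sigma$, possibly infinite,
$$U\ge\mathbb E[X(\sigma\wedge h)]+n\mathbb E[X^+;\sigma>h]-n^{-1/10}. \tag{17}$$
Let $\epsilon=wn^{-1/12}$, and let $\bar X$ be the average of the first $h$ rewards minus $\lambda$. Consider the trial that stops at $\sigma\wedge h$ and succeeds on $\{\sigma>h,\ \bar X>\epsilon\}$. Its value of $Y$ is at least
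$$X(\sigma\wedge h)+nX^+\mathbf 1_{\sigma>h}-AhX^+-nX^+\mathbf 1_{\bar X\le\epsilon}-n^3X^-\mathbf 1_{\bar X>\epsilon}.$$

At $X=0$ and $X=2\epsilon$, the reward variance is at most $w$. Bernstein's inequality and monotonicity in $X$ show that $\mathbb P(\bar X>\epsilon\mid X)$ for $X\le0$, and $\mathbb P(\bar X\le\epsilon\mid X)$ for $X\ge2\epsilon$, are at most
$$e^{-h\epsilon^2/(4w)}\le e^{-n^{1/30}/4}.$$
By (16), $n\mathbb E[X;0<X<2\epsilon]\le C\kappa^9n^{-1/6}$. Also $Ah\mathbb E X^+\le C\kappa^7n^{-3/10}$. These errors total less than $n^{-1/10}$, which proves (17).

**Value Left after Failure.** For $\sigma\le n+h$ we have $X\sigma\le X(\sigma\wedge h)+nX^+\mathbf 1_{\sigma>h}$. So (17) gives
$$U\ge V_{n+h}-n^{-1/10}. \tag{18}$$
Follow the chosen trial by $n-Ah$ pulls on success, and by an optimal stopping rule with horizon $n$ on failure. This takes at most $n+h$ pulls, so $U+\mathbb E[V_n(p^\tau,\lambda);F]\le V_{n+h}$. With (18), this is the first bound in (b).

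**Cost of Learning.** Put $\zeta_i=\lambda-s/2-W_i$, and let $\sigma_*$ be the first $j$ with $\sum_{i\le j}\zeta_i\ge2\kappa\log n$.

Suppose $X\ge0$ and let $\gamma=1/(2\kappa)$. In both models,
$$\log\mathbb E[e^{\gamma\zeta_i}\mid X]\le w\gamma^2-\gamma s/2=0.$$
The maximal inequality for nonnegative supermartingales then gives
$$\mathbb P(\sigma_*<\infty\mid X)\le1/n\qquad(X\ge0). \tag{19}$$

If $X\le-s$, the drift of the $\zeta_i$ is at least $X^-/2$. The expected overshoot is at most $1+X^-$, because Bernoulli steps are at most $1$ and Gaussian steps have decreasing mean residual life. Wald's identity and (16) give
$$
X^-\,\mathbb E[\sigma_*\mid X]\le4\kappa^2+2+2X^-\quad(X\le-s),\qquad h\,\mathbb E[X^-;X>-s]\le\frac{Chy}n\to0. \tag{20}
$$
Using $\sigma_*$ in (17) yields $U\ge y-C\kappa^2$. This completes (a) and shows $y-U\le C\bar y$.

**The Remaining Bounds.** Since $\tau\le h\le n/2$, the definition of $Y$ gives
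$$y-U\ \ge\ \frac n2\,\mathbb E[X^+;F]+\mathbb E[X^-\tau]+n^3\mathbb E[X^-;S].$$
This proves the second and third bounds in (b). The fourth follows from (16) and
$$\mathbb E\tau\le\frac{\mathbb E[X^-\tau]}s+h\,\mathbb P(X>-s)\le\frac{C\bar y}s .$$

For the fifth, (18) and $y>\kappa^{-2}$ give $n\mathbb E[X^+;S]\ge U-hy/n\ge V_n-o(y)$. Moreover,
$$\mathbb E[X^+;S]\le w\mathbb P(S)+\mathbb E[X;X>w].$$
The last term vanishes in the Bernoulli model. In the Gaussian model it is the part $u>\sqrt k\ge1$ of the integral (3). This part is $o(y/n)$, because $z\to\infty$ uniformly. ∎

### D.3 Proof of Lemma 5

Write $P_\theta$ and $E_\theta$ for i.i.d. rewards with mean $\theta$, and put $\Delta=\mu'-\mu$. Let $\Lambda_j$ be the likelihood ratio of $P_{\mu'}$ to $P_\mu$ on $j$ rewards, and let $\varsigma=\min\{j\ge1:\Lambda_j\le1\}$. The classical ladder formulas (Feller, 1971, Section XII.7) state that
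$$
E_\theta\varsigma=\exp\sum_{j\ge1}\frac{P_\theta(\Lambda_j>1)}j,\qquad P_\theta(\varsigma=\infty)=\exp\Big(-\sum_{j\ge1}\frac{P_\theta(\Lambda_j\le1)}j\Big).
$$
Both are nondecreasing in $\theta$. The first is continuous near $\mu$ and the second near $\mu'$, since the series converge geometrically there. Put
$$e_j=P_\mu(\Lambda_j>1)+P_{\mu'}(\Lambda_j\le1)=1-\mathsf{TV}(\nu_\mu^{\otimes j},\nu_{\mu'}^{\otimes j}).$$
The formulas give $P_{\mu'}(\varsigma=\infty)=\mathcal L\,E_\mu\varsigma$, where $\mathcal L=\mathcal L(\mu,\mu')$.

**Lorden's Bound.** Every stopping time $\sigma$ satisfies
$$P_{\mu'}(\sigma=\infty)\le\mathcal L\,E_\mu\sigma. \tag{21}$$
First suppose $\sigma\le\varsigma$. On $B=\{\sigma<\varsigma\}$, prolong $\sigma$ to the first $j>\sigma$ with $\Lambda_j\le\Lambda_\sigma$. The new time is still at most $\varsigma$. The left side of (21) minus its right side changes by
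$$P_{\mu'}(\varsigma=\infty)\big(P_{\mu'}(B)-P_\mu(B)\big)\ge0,$$
because $\Lambda_\sigma\ge1$ on $B$. Iterating gives stopping times that increase to $\varsigma$, where equality holds. This proves (21) for $\sigma\le\varsigma$.

For general $\sigma$, let $0=\varsigma_0<\varsigma_1<\cdots$ be the weak descending ladder times of $\Lambda$. Under $P_{\mu'}$, only finitely many are finite. Applying the first case after each of them, and using $\Lambda_{\varsigma_i}\le1$, gives
$$
P_{\mu'}(\sigma=\infty)\le\mathcal L\sum_iE_\mu\big[\Lambda_{\varsigma_i}(\sigma\wedge\varsigma_{i+1}-\varsigma_i);\ \sigma>\varsigma_i\big]\le\mathcal L\,E_\mu\sigma .
$$

**Below the Threshold.** Suppose $y\le y_0<\psi$, and fix an integer $M$. For $1\le\sigma\le n$,
$$X\sigma\le nX^+\mathbf 1_{\sigma>M}+MX^+-X^-(\sigma\wedge M).$$
The belief reweighted by $X^+$ concentrates at $\mu'$, the belief reweighted by $X^-$ concentrates at $\mu$, and $\mathbb E X^-\to\Delta$. The corresponding laws of the first $M$ rewards converge in total variation. So, uniformly in $\sigma$,
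$$\mathbb E[X\sigma]\le y_0P_{\mu'}(\sigma>M)-\Delta E_\mu(\sigma\wedge M)+o(1).$$

On $\{\sigma>M\}$, replace $\sigma$ by the first $j\ge M$ with $\Lambda_j\le1$. Applying (21) to this modified time gives
$$P_{\mu'}(\sigma>M)\le\mathcal L\,E_\mu(\sigma\wedge M)+\sum_{j\ge M}e_j.$$
Since $\sigma\ge1$ and $y_0\mathcal L<\Delta$,
$$\limsup Q_n\le-(\Delta-y_0\mathcal L)+y_0\sum_{j\ge M}e_j,$$
which is negative for large $M$.

**Above the Threshold.** Apply (17) with $\kappa=C\log n$ and $\sigma=\varsigma\wedge\sigma_*$. By (19), monotonicity and continuity,
$$n\mathbb E[X^+;\sigma>h]\ge y\,P_{\mu'}(\varsigma=\infty)-o(1).$$
To bound $\mathbb E[X^-(\sigma\wedge h)]$, fix a small $\eta>0$. The region $\theta\le\mu+\eta$ contributes at most $(\Delta+o(1))E_{\mu+\eta}\varsigma$. By Lemma 3(a), the region $\theta>\mu+\eta$ has probability at most a negative power of $n$. By (20), it therefore contributes $o(1)$. Letting $\eta\downarrow0$ and using $V_n\ge U$, we obtain
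$$\liminf V_n\ge\big(\mathcal L\liminf y-\Delta\big)\,E_\mu\varsigma>0 .$$
This completes the proof. ∎
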